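\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\veps}{\varepsilon}

\title{Medians Have a Centroid Lemma Too:\\ The Locality Gap of Robust Euclidean $k$-Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study swap local search for the $k$-median problem in Euclidean space of arbitrary dimension, together with its penalty version ($k$-MedP) and its outlier version ($k$-MedO). In general metrics the locality gap is $5$ for single swaps and $3+2/\rho$ for $\rho$ swaps. To our knowledge, no better dimension-free bound was known for Euclidean inputs. We prove that the Euclidean single-swap gap is exactly $2\sqrt5-1\approx3.472$, with or without penalties. The value is the same whether centers come from a given list, from the data points, or from the whole space. For $\rho\ge2$ swaps we show that the gap lies between $\sqrt5\approx2.236$ and $2.38+1.6/\rho$. Both upper bounds carry over to outlier-based local search for $k$-MedO. The main tool is a randomized form of the Centroid Lemma that holds for each point separately and can therefore be applied to unsquared distances.
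\end{abstract}

\section{Introduction}
Exchanging a few centers at a time, until no exchange helps, is one of the standard ways to cluster data. With one center per exchange it is the swap phase of the PAM algorithm \citep{kr}. The data are often vectors and often noisy. We therefore consider the Euclidean case of the two robust models of \citet{ckmn}.

\begin{definition}[Euclidean $k$-Median with Penalties/Outliers]
The input is a multiset $\cX\subset\R^d$ of $n$ points, a set $\cF\subseteq\R^d$ of candidate centers, and an integer $k$. A solution consists of $k$ centers $S\subseteq\cF$ and a set $P\subseteq\cX$ of discarded points. Its connection cost is $\sum_{x\in\cX\setminus P}\min_{s\in S}\|x-s\|$. In $k$-MedP, each point has a penalty $p_x\in[0,\infty]$, and we minimize the connection cost plus $\sum_{x\in P}p_x$. In $k$-MedO, we minimize the connection cost subject to $|P|\le z$. Ordinary $k$-median is $k$-MedP with infinite penalties.
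\end{definition}

The \emph{locality gap} of $\rho$-swap local search is the supremum, over all instances, of the ratio between the cost of a local optimum and the optimal cost. For $k$-median in general metrics, \citet{agkmmp} proved that it equals $3+2/\rho$, and \citet{gt} simplified the proof. \citet{hkk} obtained the same upper bound with penalties. \citet{cghos} reached $2.836+\veps$ by running local search on a modified objective. With a hard outlier budget the gap is unbounded \citep{fkrs}. The algorithms of \citet{gklmv} and \citet{gklx} avoid this by discarding more than $z$ points.

In fixed dimension, local search is an approximation scheme, with a swap size that grows with the dimension \citep{ckm,frs}. In arbitrary dimension, \citet{kmnpsw} used the Centroid Lemma to prove the bound $(3+2/\rho)^2$ for $k$-means. \citet{wmwxz} extended this \emph{cluster form} analysis to penalties and outliers, by taking centroids of \emph{adapted clusters} from which the discarded points are removed. They point out that $k$-median has no counterpart of the Centroid Lemma, and their ratios for $k$-MedP and $k$-MedO are the metric ones, $5$ and $3$ up to $\veps$.

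This leads to our question. \emph{Can anything replace the Centroid Lemma for unsquared Euclidean distances, and what is the true locality gap there?}

Euclidean geometry is known to help other $k$-median algorithms. Primal-dual methods give $2.633+\veps$ \citep{answ} and $2.406$ \citep{cemn}, and LP rounding gives $1.71955$ \citep{byrka}. We do not improve the last ratio. Our subject is the quality of local optima, for which Table~\ref{tab} lists the bounds we know of.

\begin{table}[ht]
\centering\small
\caption{Dimension-free bounds for local search. The $k$-MedO bounds are bi-criteria and lose an additional $\veps$.}\label{tab}
\smallskip
\begin{tabular}{|l|l|c|c|}
\hline
Reference & Problem & One swap & Many swaps\\ \hline
\citet{agkmmp} & metric $k$-median & $5$ (tight) & $3+\veps$ (tight)\\ \hline
\citet{hkk} & metric $k$-MedP & $5$ & $3+\veps$\\ \hline
\citet{wmwxz} & metric $k$-MedP, $k$-MedO & $5$ & $3+\veps$\\ \hline
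\citet{cghos} & metric, modified objective & -- & $2.836+\veps$\\ \hline
Our upper bounds & Euclidean, all three problems & $2\sqrt5-1$ & $2.38+\veps$\\ \hline
Our lower bounds & Euclidean $k$-median & $2\sqrt5-1$ & $\sqrt5$\\ \hline
\end{tabular}
\end{table}

\subsection{Our techniques}
A local search analysis assigns to each optimal center a local center that \emph{captures} it and takes in its displaced points. The cluster form analysis uses the local center nearest to the centroid. This controls a sum of squared distances over the cluster, and such a sum says little about the sum of distances when the points lie at different scales.

We choose the capturing center at random. A covariance inequality and the minimax theorem give one distribution that controls the expected squared distance of \emph{every} point of the cluster (Lemma~\ref{lem:centroid}). We can then take square roots and apply penalties point by point, so the clusters need not be adapted. Random capture, between the two nearest local centers, was used earlier by \citet{cghos} in general metrics.

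With the usual test swaps, this gives the multi-swap bound. The exact single-swap constant needs more. We distribute each local center fractionally over the optimal clusters, in proportion to the loss that its removal causes in each, after truncating large losses. On average a cluster receives at most one center. We bound what a cluster can receive in two cases, according to whether the distances from its center to the two nearest local centers differ by a factor of at least the golden ratio.

\subsection{Our contributions}
Our main result determines the single-swap gap.

\begin{theorem}\label{thm:main1}
The locality gap of single-swap local search is exactly $2\sqrt5-1$ for Euclidean $k$-median and for Euclidean $k$-MedP. This holds for finite candidate sets, for $\cF=\cX$, and for $\cF=\R^d$.
\end{theorem}

For larger swaps our upper and lower bounds do not meet.

\begin{theorem}\label{thm:main2}
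For every $\rho\ge2$, the locality gap of $\rho$-swap local search for Euclidean $k$-median and $k$-MedP is at most $2.38+1.6/\rho$. It is at least $\sqrt5$, both for finite candidate sets and for $\cF=\R^d$.
\end{theorem}

Thus three swaps beat the ratio $3$, which no constant swap size attains in general metrics, and four swaps beat $2.836$. Corollary~\ref{cor:outlier} transfers both upper bounds to $k$-MedO.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes notation and proves the geometric lemmas. Section~\ref{sec:penalty} proves the upper bounds for $k$-MedP, and Section~\ref{sec:outlier} treats $k$-MedO. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{The models}
Write $t^+=\max\{t,0\}$. In $k$-MedP the centers determine the best set of points to discard, so we put
\[
\cost(S)=\sum_{x\in\cX}\min\Big\{p_x,\ \min_{s\in S}\|x-s\|\Big\}.
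\]
For $\delta\ge0$, a set $S$ of $k$ centers is a \emph{$(\rho,\delta)$-local optimum} if
\[
\cost\big((S\setminus U)\cup V\big)\ge\cost(S)-\delta
\qquad\text{for all }U\subseteq S,\ V\subseteq\cF\text{ with }|U|=|V|\le\rho .
\]
The swap \emph{closes} $U$ and \emph{opens} $V$. Allowing $V$ to meet $S$ does not change the definition, since keeping more centers of $S$ never increases the cost. Exact local optima have $\delta=0$.

Fix such an $S$, and any set $S^*\subseteq\cF$ of $k$ centers for comparison. We assume $k\ge2$, since for $k=1$ one swap reaches $S^*$ and our upper bounds are immediate. For $x\in\cX$, let $s_x$ be a nearest center in $S$, and put
\[
a_x=\min_{o\in S^*}\|x-o\|,\qquad b_x=\|x-s_x\|,\qquad e_x=\min_{s\in S\setminus\{s_x\}}\|x-s\|,\qquad c_x=\min\{b_x,p_x\}.
\]
Let $P^*=\{x: p_x\le a_x\}$. Partition the other points into clusters $N^*(o)$, $o\in S^*$, by their nearest center in $S^*$. Set $\cost_c^*=\sum_{x\notin P^*}a_x$ and $\cost_p^*=\sum_{x\in P^*}p_x$.

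For $x\notin P^*$, let $g_x=(c_x-a_x)^+$ and $h_x=(a_x-c_x)^+$. These are the amounts by which $x$ is better or worse off in $S^*$. Let $G$ and $H$ be their sums over $x\notin P^*$, and let $Q=\sum_{x\in P^*}(p_x-c_x)$. Then
\begin{equation}\label{eq:cost}
\cost(S)=\cost_c^*+\cost_p^*+G-H-Q,\qquad 0\le Q\le\cost_p^*.
\end{equation}

\subsection{Some technical lemmas}
For $\gamma>0$ and $a,b\ge0$, define
\[
\Phi_\gamma(a,b)=\frac{\big(a+\gamma(a+b)\big)^2}{2\gamma}.
\]

\begin{lemma}[Pointwise Centroid Lemma]\label{lem:centroid}
For every $\gamma>0$ and $o\in S^*$, there is a probability distribution $\pi$ on $S$ such that
\[
\sum_{s\in S}\pi_s\|x-s\|^2\le b_x^2+\Phi_\gamma(a_x,b_x)\qquad\text{for every }x\in N^*(o).
\]
\end{lemma}

\begin{proof}
Take $o$ as the origin and assume $N^*(o)\neq\emptyset$. By the minimax theorem, it suffices to show that for each distribution of $x$ on $N^*(o)$, some $\pi$ satisfies the inequality in expectation over $x$. Let $\pi$ be the law of $s_x$, and draw $s$ from $\pi$ independently of $x$. For a random vector $Y$, the Centroid Lemma gives $\Var(Y):=\E\|Y-\E Y\|^2\le\E\|Y\|^2$. Hence
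\begin{align*}
\E\|x-s\|^2-\E\|x-s_x\|^2
&=2\,\E\langle x,s_x\rangle-2\langle\E x,\E s_x\rangle\\
&=\frac{\Var(x+\gamma s_x)-\Var(x-\gamma s_x)}{2\gamma}
\ \le\ \frac{\E\|x+\gamma s_x\|^2}{2\gamma}.
\end{align*}
Since $\|x\|=a_x$ and $\|s_x\|\le a_x+b_x$, the right-hand side is at most $\E\,\Phi_\gamma(a_x,b_x)$.
\end{proof}

We next pass from squared distances to distances. We use two parameter triples, the first for single swaps and the second for multiple swaps:
\begin{equation}\label{eq:triples}
(\gamma,\theta,\mu)=\Big(\tfrac12,\ \sqrt5-1,\ \tfrac{\sqrt5}{2}-1\Big)
\qquad\text{and}\qquad
(\gamma,\theta,\mu)=\Big(\tfrac38,\ 1.255,\ 0.09\Big).
\end{equation}

\begin{lemma}\label{lem:root}
Take either triple in \eqref{eq:triples}. Let $x\notin P^*$, and let $Z\ge b_x$ be a random variable with $\E Z^2\le b_x^2+\Phi_\gamma(a_x,b_x)$. Then
\[
\E\min\big\{p_x,\max\{a_x,Z\}\big\}-c_x\ \le\ \theta a_x+\mu g_x+\tfrac12h_x .
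\]
\end{lemma}

\begin{proof}
We drop the subscripts $x$ and $\gamma$. If $p\le b$ or $a=b=0$, the left-hand side is $0$. Otherwise $c=b$, and it suffices to prove $\E\max\{a,Z\}\le T$, where
\[
T=T(a,b)=b+\theta a+\mu(b-a)^++\tfrac12(a-b)^+>0.
\]
The function $T$ is linear on each of the cones $b\ge a\ge0$ and $a\ge b\ge0$. On the generators of these cones we have the following values.
\[
\begin{array}{c|ccc}
(a,b)&(0,1)&(1,1)&(1,0)\\ \hline
T&1+\mu&1+\theta&\theta+1/2\\
\Phi_{1/2}&1/4&4&9/4\\
\Phi_{3/8}&3/16&49/12&121/48
\end{array}
\]
For both triples, $T^2\ge b^2+\Phi$ at all three generators. The function $\sqrt{b^2+\Phi}$ is convex and positively homogeneous, so
\begin{equation}\label{eq:T1}
T^2\ge b^2+\Phi\qquad\text{for all }a,b\ge0.
\end{equation}
If $b\ge a$, this gives $\E\max\{a,Z\}=\E Z\le\sqrt{\E Z^2}\le T$.

Now let $a>b$. We claim that
\begin{equation}\label{eq:T2}
2T(T-a)\ge\Phi .
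\end{equation}
At $(1,1)$, the left-hand side is $2\theta(1+\theta)\ge(1+\theta)^2-1\ge\Phi$. At $(1,0)$, it is $2\theta^2-\frac12>2.55>\Phi$. On the cone between them, $T$ and $T-a$ are nonnegative linear functions. Thus $\sqrt{2T(T-a)}$ is concave and positively homogeneous there, while $\sqrt\Phi$ is linear. This proves \eqref{eq:T2}. It follows that
\[
\max\{a,Z\}\le T+\frac{Z^2-b^2-\Phi}{2T}.
\]
Indeed, the right-hand side is at least $(T^2+Z^2)/(2T)\ge Z$ by \eqref{eq:T1}. It is also at least $T-\Phi/(2T)\ge a$ by $Z\ge b$ and \eqref{eq:T2}. Taking expectations finishes the proof.
\end{proof}

\section{Local search for Euclidean $k$-MedP}\label{sec:penalty}
The algorithm is the standard one. It starts from any $k$ centers and applies improving swaps of at most $\rho$ centers until none is left. The next two theorems bound the cost of its output. They imply the upper bounds in Theorems~\ref{thm:main1} and~\ref{thm:main2}.

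\begin{theorem}\label{thm:multi}
If $S$ is a $(\rho,\delta)$-local optimum and $\rho\ge2$, then
\[
\cost(S)\le\Big(2.38+\frac{1.6}{\rho}\Big)\cost_c^*+\Big(1.1+\frac{1.3}{\rho}\Big)\cost_p^*+2k\delta .
\]
\end{theorem}

\begin{theorem}\label{thm:single}
If $S$ is a $(1,\delta)$-local optimum, then
\[
\cost(S)\le(2\sqrt5-1)\,\cost_c^*+2\,\cost_p^*+2k\delta .
\]
\end{theorem}

For finite $\cF$ and fixed $\rho$, the running time becomes polynomial if a swap is accepted only when it saves more than an $\veps/k$ fraction of the cost \citep{agkmmp}. Then $\delta=\veps\,\cost(S)/k$, and the ratios grow by a factor $1/(1-2\veps)$.

\subsection{The analysis of multiple swaps}
\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Use the second triple in \eqref{eq:triples}, and put $\kappa=1+1/\rho\le3/2$. For each $o\in S^*$, draw $\phi(o)\in S$ from the distribution in Lemma~\ref{lem:centroid}.

Given $\phi$, we form the usual test swaps \citep{agkmmp,gt,wmwxz}. For each $s$ in the image of $\phi$, let $V_s=\phi^{-1}(s)$. Let $U_s$ consist of $s$ and $|V_s|-1$ centers outside the image, chosen so that the sets $U_s$ partition $S$.
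\begin{description}
\item[Case 1: $|V_s|\le\rho$.] Swap $U_s$ for $V_s$, with weight $1$.
\item[Case 2: $|V_s|>\rho$.] Swap each single center of $U_s\setminus\{s\}$ for each single center of $V_s$, with weight $1/(|V_s|-1)$.
\end{description}
Each $o\in S^*$ is opened with total weight $1$, each center of $S$ is closed with total weight at most $\kappa$, and the weights sum to at most $k$. A swap that closes $\phi(o)$ also opens $o$.

For $x\in N^*(o)$, put $r_x=\min\{p_x,\max\{a_x,\|x-\phi(o)\|\}\}-c_x$. Since $a_x<p_x$, we have $r_x\ge h_x\ge0$. In any test swap, the cost of $x$ changes by at most
\[
-g_x\cdot\mathbf 1[o\text{ is opened}]+r_x\cdot\mathbf 1[s_x\text{ is closed}].
\]
This is clear if $s_x$ is not closed. If $s_x$ is closed and $o$ is opened, the change is at most $a_x-c_x=h_x-g_x$. If $s_x$ is closed and $o$ is not opened, then $\phi(o)$ is still available. For $x\in P^*$, the change is at most $(p_x-c_x)\cdot\mathbf 1[s_x\text{ is closed}]$.

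The weighted sum of the local optimality conditions therefore gives
\[
G\le\kappa\sum_{x\notin P^*}r_x+\kappa Q+k\delta .
\]
We take expectations and apply Lemma~\ref{lem:root} with $Z=\|x-\phi(o)\|$, which yields
\[
(1-\kappa\mu)\,G\le\kappa\big(\theta\,\cost_c^*+\tfrac12H+Q\big)+k\delta .
\]
Let $\eta=\kappa/(1-\kappa\mu)$. As $1-\kappa\mu\ge0.865$, we have $1\le\eta\le2$. By \eqref{eq:cost},
\begin{align*}
\cost(S)&\le(1+\eta\theta)\cost_c^*+\cost_p^*+\big(\tfrac\eta2-1\big)H+(\eta-1)Q+\eta k\delta\\
&\le(1+\eta\theta)\cost_c^*+\eta\,\cost_p^*+2k\delta .
\end{align*}
Finally,
\[
\eta=\frac1{0.91}+\frac1{0.91(1-\kappa\mu)\rho}\le1.099+\frac{1.271}{\rho},
\]
and so $1+\eta\theta\le2.38+1.6/\rho$.
\end{proof}

\subsection{The analysis of single swaps}
We now use the first triple in \eqref{eq:triples}. Thus $\theta=\sqrt5-1$, $\mu<0.119$, and $\Phi(a,b)=(3a+b)^2/4$.

Let $A_o$, $G_o$ and $H_o$ be the sums of $a_x$, $g_x$ and $h_x$ over $N^*(o)$, and put $f=\max_{o\in S^*}G_o$. If $f=0$, Theorem~\ref{thm:single} follows from \eqref{eq:cost}, so assume $f>0$. Let $\ell_x=\min\{e_x,p_x\}-c_x\ge0$ be the loss of $x$ when $s_x$ is closed. For $s\in S$ and $o\in S^*$, define
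\[
\lambda_{so}=\sum_{x\in N^*(o):\,s_x=s}\ell_x,\qquad
H_{so}=\sum_{x\in N^*(o):\,s_x=s}h_x,\qquad
\lambda_{s\bot}=\delta+\sum_{x\in P^*:\,s_x=s}\ell_x .
\]
The index $j$ will range over $S^*\cup\{\bot\}$. We truncate the losses at $f$ and set
\[
\bar\lambda_{sj}=\min\{\lambda_{sj},f\},\qquad L_s=\sum_j\bar\lambda_{sj},\qquad K_{so}=(G_o-H_{so})^+\le f .
\]
Local optimality enters only through the following lemma.

\begin{lemma}\label{lem:swap}
For all $s\in S$ and $o\in S^*$, we have $L_s\ge f$ and $L_s\ge\bar\lambda_{so}+K_{so}$.
\end{lemma}

We may therefore define the \emph{share} $y_{sj}=\bar\lambda_{sj}/L_s$ of the center $s$ that $j$ receives. The shares of each center sum to $1$. By Lemma~\ref{lem:swap},
\begin{equation}\label{eq:share}
f\,y_{sj}\le\lambda_{sj},\qquad y_{so}\le\frac{\bar\lambda_{so}}{\bar\lambda_{so}+K_{so}},
\end{equation}
where $0/0$ is read as $0$. The \emph{excess} of $o\in S^*$ is $E_o=f\cdot\big(\sum_{s\in S}y_{so}-1\big)$.

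\begin{lemma}\label{lem:excess}
For every $o\in S^*$, we have $E_o\le\theta A_o+\frac12H_o-\frac12G_o$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Close $s$ and open $o$. The cost of a point $x\notin N^*(o)$ changes by at most $\ell_x\cdot\mathbf 1[s_x=s]$. The cost of a point $x\in N^*(o)$ changes by at most $-g_x$ if $s_x\ne s$. If $s_x=s$, it changes by at most $\min\{a_x-c_x,\ell_x\}=-g_x+\min\{h_x,\ell_x\}$. The total change is at least $-\delta$, so
\[
\sum_{j\ne o}\lambda_{sj}+\min\{H_{so},\lambda_{so}\}\ge G_o .
\]
Hence $\sum_{j\neq o}\lambda_{sj}\ge K_{so}$. Choosing $o$ with $G_o=f$ also gives $\sum_j\lambda_{sj}\ge f$. Both right-hand sides are at most $f$, so both inequalities remain true after each summand is truncated at $f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
Let $s_1$ and $s_2$ be the nearest and second nearest centers of $S$ to $o$, at distances $R_1\le R_2$. Let $\omega=(1+\sqrt5)/2$, so that $\omega^2=\omega+1$ and $1/\omega=\theta/2$.

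\medskip\noindent\textbf{Case 1: $R_2\ge\omega R_1$.}
Let $x\in N^*(o)$ with $s_x\ne s_1$. Then $e_x\le a_x+R_1$ and $R_2\le a_x+b_x$, so
\[
e_x-b_x\le a_x-b_x+\tfrac\theta2(a_x+b_x)=\theta a_x+\big(1-\tfrac\theta2\big)(a_x-b_x).
\]
Since $0<1-\theta/2<1/2$, this gives $\ell_x\le\theta a_x+\frac12h_x$ when $b_x<p_x$. When $b_x\ge p_x$, the same bound holds because $\ell_x=0$. By \eqref{eq:share},
\[
f\sum_{s\ne s_1}y_{so}\le\theta A_o+\tfrac12(H_o-H_{s_1o}).
\]
Write $K=K_{s_1o}$. By \eqref{eq:share} and $\bar\lambda_{s_1o}\le f$, we have $y_{s_1o}\le f/(f+K)$. As $K\le f$,
\[
f\,(y_{s_1o}-1)\le-\frac{fK}{f+K}\le-\frac K2\le\tfrac12(H_{s_1o}-G_o).
\]
Adding the last two displays proves the lemma in this case.

\medskip\noindent\textbf{Case 2: $R_2<\omega R_1$.}
Let $x\in N^*(o)$. Since $R_1\le a_x+b_x$, we have $e_x\le a_x+R_2\le\omega^2a_x+\omega b_x$. Therefore
\begin{equation}\label{eq:cap}
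e_x^2-b_x^2\le\omega\big(\omega^3a_x^2+2\omega^2a_xb_x+b_x^2\big)\le\omega(3a_x+b_x)^2=4\omega\,\Phi(a_x,b_x).
\end{equation}
Take $\pi$ from Lemma~\ref{lem:centroid}, and put $q_s=\min\{\pi_s,\,0.846\}$. Then $\sum_sq_s\le1$, and
\[
(1-q_{s_x})(e_x^2-b_x^2)\le\Phi(a_x,b_x).
\]
If $q_{s_x}=\pi_{s_x}$, this follows from Lemma~\ref{lem:centroid}, because all centers other than $s_x$ are at distance at least $e_x$ from $x$. Otherwise it follows from \eqref{eq:cap} and $0.154\cdot4\omega<1$.

We can thus apply Lemma~\ref{lem:root} to the variable $Z$ that equals $b_x$ with probability $q_{s_x}$ and $e_x$ otherwise. This gives $(1-q_{s_x})\ell_x+q_{s_x}h_x\le\theta a_x+\mu g_x+\frac12h_x$. Summing over the cluster, we obtain
\begin{equation}\label{eq:geom}
\sum_{s\in S}\big[(1-q_s)\lambda_{so}+q_sH_{so}\big]\le\theta A_o+\mu G_o+\tfrac12H_o .
\end{equation}

Next we compare the shares with the numbers $q_s$. Since $f\ge G_o$ and $\sum_sq_s\le1$,
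\begin{equation}\label{eq:split}
E_o+G_o\le\sum_{s\in S}W_s,\qquad\text{where }W_s=f\,(y_{so}-q_s)+q_sG_o .
\end{equation}
Put $\tau_s=1-\sqrt{1-q_s}$. We claim that
\begin{equation}\label{eq:W}
W_s\le(1-q_s)\lambda_{so}+q_sH_{so}+\tau_s^2G_o .
\end{equation}
If $y_{so}\ge q_s$, then Lemma~\ref{lem:swap} gives
\[
f\,(y_{so}-q_s)\le L_s(y_{so}-q_s)=\bar\lambda_{so}-q_sL_s\le(1-q_s)\bar\lambda_{so}-q_s(G_o-H_{so}),
\]
and \eqref{eq:W} follows. If $y_{so}<q_s$, then $f\ge G_o$ gives $W_s\le y_{so}G_o\le y_{so}K_{so}+q_sH_{so}$. Abbreviate $\bar\lambda=\bar\lambda_{so}$, $K=K_{so}$ and $\tau=\tau_s$. By \eqref{eq:share},
\[
y_{so}K\le\frac{\bar\lambda K}{\bar\lambda+K}\le(1-\tau)^2\bar\lambda+\tau^2K .
\]
After multiplication by $\bar\lambda+K$, the second inequality reads $((1-\tau)\bar\lambda-\tau K)^2\ge0$. As $(1-\tau)^2=1-q_s$ and $K\le G_o$, we again obtain \eqref{eq:W}.

It remains to bound $\sum_s\tau_s^2=\sum_s\chi(q_s)$, where $\chi(q)=2-q-2\sqrt{1-q}$. This function is convex and increasing with $\chi(0)=0$, so it is superadditive. Let $\hat q=\max_sq_s$. If $\hat q\le\frac12$, then $\chi(q_s)\le2q_s\chi(\frac12)$, and the sum is at most $2\chi(\frac12)$. Otherwise the sum is at most $\chi(\hat q)+\chi(1-\hat q)$. The function $\chi(q)+\chi(1-q)$ increases on $[\frac12,1]$, so in both cases
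\[
\sum_{s}\tau_s^2\le\chi(0.846)+\chi(0.154)=3-2\sqrt{0.154}-2\sqrt{0.846}<0.378 .
\]
Together with \eqref{eq:geom}--\eqref{eq:W}, this yields $E_o+G_o\le\theta A_o+\frac12H_o+(\mu+0.378)G_o$. The lemma follows because $\mu+0.378<\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
All shares together sum to $|S|=|S^*|$. By \eqref{eq:share} and $\ell_x\le p_x-c_x$,
\[
\sum_{o\in S^*}E_o=-f\sum_{s\in S}y_{s\bot}\ge-\sum_{s\in S}\lambda_{s\bot}\ge-k\delta-Q .
\]
Summing Lemma~\ref{lem:excess} over $o$ therefore gives $G-H\le2\theta\,\cost_c^*+2Q+2k\delta$. By \eqref{eq:cost},
\[
\cost(S)\le(1+2\theta)\cost_c^*+\cost_p^*+Q+2k\delta\le(2\sqrt5-1)\cost_c^*+2\,\cost_p^*+2k\delta .\qedhere
\]
\end{proof}

\section{Local search for Euclidean $k$-MedO}\label{sec:outlier}
\subsection{The algorithm}
We use the outlier-based local search of \citet{gklmv}, in the form given by \citet[Algorithm~2]{wmwxz}, with parameters $\rho$, $q$ and $\veps\in(0,1)$. It maintains centers $S$ and discarded points $P$, with connection cost $\cost(S,P)$. A move swaps at most $\rho$ centers, possibly none, and then adds to $P$ the $z$ remaining points that are farthest from the new centers. The algorithm stops when no move brings the cost below $(1-\veps/q)\cost(S,P)$.

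The algorithm discards $O(\frac{zq}{\veps}\log(n\Delta))$ points, where $\Delta$ is the largest distance after scaling the optimal cost $\OPT$ to be at least $1$ \citep[Theorem~4.3]{wmwxz}.

\subsection{The analysis}
Let $\alpha_1=2\sqrt5-1$, and let $\alpha_\rho=2.38+1.6/\rho$ for $\rho\ge2$.

\begin{corollary}\label{cor:outlier}
For Euclidean $k$-MedO, the algorithm with $q=2k+1$ returns a solution of cost at most $\alpha_\rho\OPT/(1-\veps)$. It exceeds the outlier budget by a factor $O(\frac k\veps\log(n\Delta))$.
\end{corollary}

\begin{proof}
Let $(S,P)$ be the output, and put $\delta=\frac\veps q\cost(S,P)$. Let $\cX'$ consist of the points discarded neither by the output nor by a fixed optimal solution. Let $\cost'$ be the ordinary $k$-median cost on $\cX'$.

The set $\cX'$ omits at most $z$ points of $\cX\setminus P$. So for every $S'$ obtained from $S$ by swapping at most $\rho$ centers, the stopping rule gives
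\[
\cost'(S')\ge\cost(S,P)-\delta\ge\cost'(S)-\delta .
\]
Thus $S$ is a $(\rho,\delta)$-local optimum on $\cX'$, and Theorems~\ref{thm:multi} and~\ref{thm:single} give $\cost'(S)\le\alpha_\rho\OPT+2k\delta$. Taking $S'=S$ in the display, we conclude that
\[
\cost(S,P)\le\alpha_\rho\OPT+(2k+1)\delta=\alpha_\rho\OPT+\veps\,\cost(S,P).\qedhere
\]
\end{proof}

Given the value $\OPT$, one can instead use the uniform penalty $\veps\,\OPT/z$, following \citet{ckmn} and \citet{gklx}. By the same two theorems, a local optimum of this $k$-MedP instance costs at most $(1+\veps)\alpha_\rho\OPT$. It therefore discards only $O(z/\veps)$ points.

\section{Lower bounds}\label{sec:lower}
All instances in this section are ordinary $k$-median instances, and $\theta=\sqrt5-1$. As in the tight example of \citet{agkmmp}, the local optimum spends too many centers on one part of the instance and too few on the rest. The first part is related to the lattice example of \citet{kmnpsw}.

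\subsection{The construction}
Fix integers $w>u\ge2$. Let $v_1,\dots,v_u\in\R^{u-1}$ be the unit vectors of a regular simplex centered at the origin. They satisfy $\langle v_i,v_j\rangle=-1/(u-1)$ for $i\ne j$, and $\sum_i\langle v_i,y\rangle^2=\frac u{u-1}\|y\|^2$ for all $y\in\R^{u-1}$.

For $\sigma\in\{1,\dots,u\}^w$, define the \emph{vertex} $o_\sigma=(2v_{\sigma_1},\dots,2v_{\sigma_w})$. Halving its $i$th block gives a \emph{point} $x_{\sigma,i}$. Replacing that block by $0$ gives a \emph{center} $s_{\sigma,i}$, which does not depend on $\sigma_i$. We say that $s_{\sigma,i}$ \emph{owns} $x_{\sigma,i}$, and we call the whole configuration the \emph{grid}.

There are $m=wu^{w-1}$ centers, and each owns $u$ points. Every point is at distance $1$ from its owner and from its vertex. Using the vertices in place of the centers thus keeps the cost of the points and frees
\[
t=m-u^w=m(1-u/w)
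\]
centers.

\begin{lemma}\label{lem:grid}
The grid has the following properties.
\begin{itemize}
\item[(a)] Distinct points are at least $\sqrt2$ apart. Distinct centers are at least $2\sqrt2$ apart.
\item[(b)] The point $x_{\sigma,i}$ is at distance $\sqrt5$ from $s_{\sigma,j}$ for $j\ne i$, and at distance at least $3$ from all other centers except its owner. In particular, for centers $s\ne s'$, at most one point owned by $s'$ is at distance less than $3$ from $s$.
\item[(c)] The distances from any location to the points owned by one center sum to at least $u$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:pack}
If finitely many locations $z_i$ are pairwise at least $\sqrt2R$ apart, then every $y$ satisfies
\[
\sum_i\big(1-\|z_i-y\|^2/R^2\big)^+\le1,\qquad\text{and hence}\qquad\sum_i\big(R-\|z_i-y\|\big)^+\le R .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
We add squared distances block by block.

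For (a), consider two points, or two centers, with indices $(\sigma,i)$ and $(\sigma',j)$. If $i\ne j$, each of the blocks $i$ and $j$ contributes at least $1$ for points and $4$ for centers. If $i=j$, some block differs, and it contributes more than $2$ for points and more than $8$ for centers.

For (b), compare $x_{\sigma,i}$ with $s_{\sigma',j}$. If $\sigma$ and $\sigma'$ differ outside $\{i,j\}$, that block contributes more than $8$, and block $j$ contributes at least $1$. Otherwise, either $j=i$ and the center is the owner, or $j\ne i$. In the latter case block $j$ contributes $4$, while block $i$ contributes $1$ if $\sigma_i=\sigma'_i$ and more than $5$ if not. For $i\ne j$, the centers $s_{\sigma,i}$ and $s_{\sigma,j}$ together determine $\sigma$, which gives the last statement.

For (c), let $y$ be the projection of the location to the block in which the owner is $0$. Then $\sum_i\|v_i-y\|\ge\sum_i\langle v_i,v_i-y\rangle=u$.
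\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
This is the standard averaging bound. Keep only the $r$ locations within distance $R$ of $y$. Then $2R^2r(r-1)\le\sum_{i,j}\|z_i-z_j\|^2\le2r\sum_i\|z_i-y\|^2$, which is the first inequality. The second follows from $1-\xi\le1-\xi^2$ on $[0,1]$.
\end{proof}

\subsection{The analysis}
Below, \emph{remote} parts of an instance are placed at distances from each other and from the grid that are much larger than $\cost(S)$. A solution that is locally optimal for $\cF=\R^d$ stays so for every smaller candidate set containing it. The lower bounds for $\cF=\R^d$ therefore also hold for the finite set $\cF=S\cup S^*$.

We verify local optimality as follows. Suppose a swap closes $U$ and opens $V$. Give each data point $x$ a \emph{cap} $C_x$ that is at most its distance to $S\setminus U$. Then
\begin{equation}\label{eq:gain}
\cost\big((S\setminus U)\cup V\big)\ge\sum_xC_x-\sum_{y\in V}\Gamma(y),
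\qquad\text{where }\Gamma(y)=\sum_x\big(C_x-\|x-y\|\big)^+ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
The upper bound is Theorem~\ref{thm:single}. For the lower bound take $u=2$, so that the grid centers are the edge midpoints of a cube in $\R^w$. Add $t$ remote pairs of points, with distance $4\theta$ within each pair. Let $S$ consist of the $m$ grid centers and the $t$ midpoints of the pairs. Let $S^*$ consist of the $2^w$ vertices and the $2t$ points of the pairs. Both sets have size $k=m+t$, and
\[
\frac{\cost(S)}{\cost(S^*)}=\frac{2m+4\theta t}{2m}=1+2\theta\Big(1-\frac2w\Big).
\]
This tends to $2\sqrt5-1$ as $w\to\infty$.

We show that no swap of $s\in S$ for $y\in\R^w$ improves $S$. If $s$ is the midpoint of a pair, an improving $y$ would have to lie near that pair. It would then help no other point, and the pair would still pay at least $4\theta$.

Let $s$ be a grid center that owns $x_1$ and $x_2$. Give these two points the cap $\sqrt5$, and give every other point its current cost as cap. The caps sum to $\cost(S)+2\theta$, so by \eqref{eq:gain} it suffices to show $\Gamma(y)\le2\theta$. There are three cases.
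\begin{itemize}
\item A remote pair contributes to $\Gamma(y)$. Then nothing else does, and $\Gamma(y)\le2\theta$ by Lemma~\ref{lem:pack}.
\item No point other than $x_1$ and $x_2$ contributes. Then $\Gamma(y)\le\max\{\sqrt5,\,2\sqrt5-2\}=2\theta$, with equality only if $y$ lies on the segment $x_1x_2$.
\item Another grid point $x'$ contributes, so that $\|x'-y\|<1$. One of the two owned points, say $x_2$, is at least $\sqrt{10}$ away from $x'$. If $\|x'-s\|\ge3$, this follows from the parallelogram law. Otherwise $s=s_{\sigma,i}$ and $x'=x_{\sigma,j}$ by Lemma~\ref{lem:grid}(b), and the owned point other than $x_{\sigma,i}$ has squared distance $9+1$ from $x'$. Hence $x_2$ contributes at most $\sqrt5+1-\sqrt{10}<\sqrt5-2$. The point $x_1$ contributes at most $\theta+(1-\|x_1-y\|)^+$. By Lemma~\ref{lem:pack} with $R=1$, we get $\Gamma(y)<(\sqrt5-2)+\theta+1=2\theta$.
\end{itemize}

It remains to treat $\cF=\cX$. Shrink each pair about its midpoint by a factor $1-\veps$, and replace every data point by $M$ copies. Then add one \emph{light} data point at each vertex and at each center of $S$. Now $S\cup S^*\subseteq\cX$.

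By the cases above, swapping $s$ for $y\in\cX\setminus S$ strictly increases the cost of the copied points, unless $y$ is one of the two original points served by $s$. There are finitely many swaps, so for large $M$ this increase outweighs any saving on the light points. In the exceptional swaps, the cost of the copied points does not decrease, and the light point at $s$ loses at least $1$. At most one light point gains, namely one at a vertex, and it gains $1$. Thus $S$ is still a local optimum. Letting $M\to\infty$ and then $\veps\to0$ recovers the same ratio.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
The upper bound is Theorem~\ref{thm:multi}. For the lower bound take $u\ge10^4\rho^2$, and put $R=u\theta+2\rho$. At each grid center place $\rho$ further data points, called \emph{pins}. Add a remote \emph{hub}, and $t$ \emph{leaves}, which are data points at distance $R$ from the hub in mutually orthogonal directions. At the hub place as many data points as there are elsewhere.

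Let $S$ consist of the grid centers and the hub. Let $S^*$ consist of the vertices, the leaves and the hub. Both sets have size $k=m+1$, and
\[
\frac{\cost(S)}{\cost(S^*)}\ge\frac{mu+tR}{m(u+2\rho)}=\frac{u+(1-u/w)(u\theta+2\rho)}{u+2\rho}.
\]
Letting $w\to\infty$ and then $u\to\infty$, the right-hand side tends to $1+\theta=\sqrt5$.

Consider a swap $(U,V)$ with $|U|=|V|\le\rho$. Suppose it closes the hub and is improving. Then the center nearest to the hub after the swap belongs to $V$. Moving that center onto the hub does not increase the cost, because half of the data points lie there. This gives a smaller improving swap. We may therefore assume that $U$ consists of grid centers.

Give the cap $\sqrt5$ to the points owned by $U$ and the cap $2$ to the pins of $U$. Give every other data point its current cost as cap. These caps are valid by Lemma~\ref{lem:grid}, and they sum to $\cost(S)+|U|R$. By \eqref{eq:gain}, it suffices to show $\Gamma(y)\le R$ for every $y$. If a leaf contributes, then only leaves do, and Lemma~\ref{lem:pack} applies. Otherwise put $\xi_s=\|y-s\|$ for $s\in U$.

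\medskip\noindent\textbf{Case 1: $\xi_s\le\frac12$ for some $s\in U$.}
The points owned by $s$ are all within $\sqrt5$ of $y$, so they contribute at most $u\theta$ by Lemma~\ref{lem:grid}(c). The pins of $s$ contribute $\rho(2-\xi_s)$. By Lemma~\ref{lem:grid}(a) and (b), the only other possible contributors are at most $\rho-1$ points owned by $U\setminus\{s\}$ that lie at distance $\sqrt5$ from $s$. Each of them contributes at most $\xi_s$. Hence $\Gamma(y)\le R$.

\medskip\noindent\textbf{Case 2: $\xi_s>\frac12$ for all $s\in U$.}
By Lemma~\ref{lem:pack}, the pins contribute at most $2\rho$, and the points with cap $1$ contribute at most $1$. Fix $s\in U$, and let $\bar y$ be the block of $y-s$ in which the points owned by $s$ vary. Their distances to $y$ are
\[
\sqrt{1+\xi_s^2-2\langle v_i,\bar y\rangle}\ \ge\ \sqrt{1+\xi_s^2}-\frac{2|\langle v_i,\bar y\rangle|}{\sqrt{1+\xi_s^2}},\qquad i=1,\dots,u .
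\]
The Cauchy--Schwarz inequality gives $\sum_i|\langle v_i,\bar y\rangle|\le\sqrt{2u}\,\xi_s$. So these points contribute at most
\[
u\Big(\sqrt5-\sqrt{1+\xi_s^2}\Big)^++3\sqrt u
=\frac{4u\,(1-\xi_s^2/4)^+}{\sqrt5+\sqrt{1+\xi_s^2}}+3\sqrt u
\le1.2\,u\,(1-\xi_s^2/4)^++3\sqrt u .
\]
By Lemmas~\ref{lem:grid}(a) and~\ref{lem:pack}, $\sum_{s\in U}(1-\xi_s^2/4)^+\le1$. Therefore
\[
\Gamma(y)\le1.2\,u+3\rho\sqrt u+2\rho+1\le1.231\,u+2\rho<R .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}
A random choice of the capturing center turns the Centroid Lemma into a statement about individual points, which survives square roots and penalties. With it we determined the single-swap locality gap of Euclidean $k$-median, and we showed that penalties do not change that gap.

We have not determined the gap for two or more swaps. Its limit as $\rho\to\infty$ lies in $[\sqrt5,\,2.38]$, and we do not know whether that limit is the same with and without penalties.

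\end{document}
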